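\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\SO}{\mathcal{SO}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\DeclareMathOperator{\Ry}{Ry}
\DeclareMathOperator{\ev}{ev}
\DeclareMathOperator{\IM}{IM}
\DeclareMathOperator{\Pair}{Pair}
\DeclareMathOperator{\trdeg}{trdeg}

\title{The exact limit of faithful Merge encodings\\ in thermodynamic semirings}
\author{Claude}
\date{Autonomous unpublished manuscript}

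\begin{document}
\maketitle

\begin{abstract}
Marcolli and Berwick encode syntactic objects as functions by realizing Merge as the
addition of a thermodynamic semiring. We determine exactly how faithful such an
encoding can be. The free semiring with commutative nonassociative addition and
commutative multiplication has unique prime factorization, and the factorization
decides which syntactic objects every entropy must confuse. If the lexical functions
satisfy a rational independence condition at one point, then the R\'enyi entropy of
order $\alpha$ confuses no others, for all but countably many $\alpha\in(0,1)$. It
then faithfully encodes all objects without self-Merge, of any size and with
repetitions allowed. Outside a countable dense set of orders in $(0,1)$, the R\'enyi
semiring satisfies no identities beyond the semiring axioms. At the orders in this
set, and at every $\alpha\geq1$, it distinguishes exponentially fewer objects than the
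optimum, which we count exactly. Finally, whenever the addition is nonassociative, no
operation on the encoding functions realizes Internal Merge (with deletion of the
deeper copy) on all syntactic objects.
\end{abstract}

\section{Introduction}

A central problem at the boundary of linguistics and neuroscience is to explain how
the hierarchical structures of syntax could be carried by continuous signals. In
current Minimalism these structures are generated by one operation, free symmetric
Merge \cite{Elements}. In its mathematical formulation \cite{MCB}, syntactic objects
are the elements of the free commutative nonassociative magma on a finite lexicon.
Part of the problem thus becomes algebraic: one looks for a plausible operation on
signals that satisfies as few identities as Merge does.

Marcolli and Berwick \cite{MB} proposed the addition of a thermodynamic semiring, which
is an average of two signals optimized against an entropy. They choose the second
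R\'enyi entropy. Their faithfulness statement concerns generic lexicons and trees with
pairwise distinct leaves, hence trees of bounded size, and they handle repeated items
by attaching extra data to them. They also show that at nine leaves an input can
disappear from the output. This leaves open how much of the magma a thermodynamic
semiring can represent, and how the answer depends on the entropy.

We answer this with an obstruction and a matching construction. The obstruction is the
distributive law, which identifies $\{\{a,a\},\{b,b\}\}$ with $\{\{a,b\},\{a,b\}\}$ for
every entropy. We describe all such forced identifications by giving each syntactic
object a prime factorization. No finite list of identities of Merge generates them, but
they affect only objects in which some constituent is merged with itself.

Our main result is that nothing else is forced. Suppose that the values of the lexical
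functions at one point, in units of the temperature, are rationally independent
together with $\log2$. Then, for all but countably many orders $\alpha\in(0,1)$, the
R\'enyi entropy separates any two objects with different factorizations. The
restrictions on the order are necessary: the conclusion fails for every lexicon when
$\alpha\geq1$, and also on a countable dense subset of $(0,1)$. We count the objects
that an optimal encoding distinguishes, and show that every other encoding, including
the one with $\alpha=2$, falls short by an exponential factor.

We then consider movement. In \cite[\S6]{MB} Internal Merge acts on the circuits that
compute the signals, and in \cite[\S\S7.5, 7.7]{MB} the authors ask when it can be
carried out from the signals themselves. We prove that, on the whole magma, this is
possible only for an associative addition, where hierarchy is lost. With at least two
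lexical items, it cannot be done in a uniformly continuous way even on the objects
without self-Merge, where the encoding can be injective.

Thermodynamic semirings were introduced by Marcolli and Thorngren \cite{MT}, following
Connes and Consani \cite{CC}. These works show that associativity characterizes the
Shannon entropy, and \cite[\S10]{MT} interprets relations between trees as properties
of the entropy. The closest general result on identities is due to Huang and Lehtonen
\cite{HL}: in a commutative nonassociative magma with a neutral element, different
trees on the same distinct variables define different operations. This applies to
thermodynamic semirings, with neutral element $\infty$. It does not address repeated
variables or inputs of prescribed size, which is where the entropies differ. Our
factorization is elementary, and is in the tradition of the nonassociative arithmetics
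of Etherington \cite{Eth} and Evans \cite{Evans}. The construction rests on the
transcendence theorem of Ax \cite{Ax}. The idea of using that theorem to treat all but
countably many exponents appears in work of Bays, Kirby and Wilkie \cite{BKW}, and our
comparison of linear and transcendence dimensions follows Zilber \cite{Zil}. The
asymptotic count uses Otter's method \cite{Otter}.

\section{Syntactic objects and thermodynamic semirings}

\subsection{Summary of the model}

Let $\SO_0$ be a set of $N\geq1$ lexical items. The set $\SO$ of syntactic objects is
the free commutative magma on $\SO_0$, with operation $\fM$. Its elements are the
nonplanar full binary rooted trees with leaves labelled in $\SO_0$. We write $T_v$ for
the subtree of all descendants of a vertex $v$. An object is \emph{without self-Merge}
if no $T_v$, including $T$ itself, has the form $\fM(T',T')$. Such an object may
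contain any number of copies of a word or phrase, provided that no two are sisters.

An \emph{information measure} is a continuous function $S:[0,1]\to\R_{\geq0}$ with
$S(0)=0$ and $S(p)=S(1-p)$. We do not require concavity. For $\beta>0$ put
\begin{equation}\label{gate}
x\oplus y=\min_{p\in[0,1]}\{px+(1-p)y-\beta^{-1}S(p)\},\qquad x\odot y=x+y .
\end{equation}
The R\'enyi entropies are $\Ry_\alpha(p)=(1-\alpha)^{-1}\log(p^\alpha+(1-p)^\alpha)$ for
$\alpha>0$, with $\Ry_1$ the Shannon entropy. Multiplying all inputs and outputs by
$\beta$ reduces \eqref{gate} to the case $\beta=1$.

A \emph{semiring} will mean a set with a commutative addition, not necessarily
associative, and a commutative associative unital multiplication that distributes over
it. No additive unit is required. Thus $(\R,\oplus,\odot)$ is a semiring, with
multiplicative unit $0$.

Let $X$ be a nonempty compact Hausdorff space. A \emph{lexicon} is a map
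$\varphi:\SO_0\to\mathcal C(X,\R)$. The \emph{encoding} of \cite{MB} determined by
$(\varphi,S,\beta)$ is its extension to $\SO$ by the pointwise rule
\[
\varphi(\fM(T,T'))=\varphi(T)\oplus\varphi(T').
\]

\subsection{The successor function}

Put $\Upsilon(x)=x\oplus0$, so that $x\oplus y=y+\Upsilon(x-y)$, and put
$h=\beta^{-1}\max S$.

\begin{lemma}\label{basic}
The operation $\oplus$ is nondecreasing in each variable, and
\[
\min\{x,y\}-h\leq x\oplus y\leq\min\{x,y\},\qquad x\oplus x=x-h .
\]
Changing each input of an iterated sum by at most $\eta$ changes the result by at most
$\eta$. The function $\Upsilon$ is concave, satisfies $\Upsilon(x)\leq x/2-h$, and tends
to $0$ as $x\to+\infty$.
\end{lemma}

\begin{proof}
The first sentence is immediate from \eqref{gate}. The second follows from
monotonicity and distributivity. The function $\Upsilon$ is a minimum of affine
functions, hence concave. By commutativity $\Upsilon(x)-x/2$ is even, so its maximum is
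$\Upsilon(0)=-h$. Finally, for $x>h$ the values $p\geq h/x$ give nonnegative terms in
the minimum, so $0\geq\Upsilon(x)\geq-\beta^{-1}\max_{p\leq h/x}S(p)\to0$.
\end{proof}

\begin{question}\label{ques}
\leavevmode
\begin{enumerate}
\item Which pairs of syntactic objects are identified by every encoding?
\item Does a single entropy separate all other pairs?
\item How many objects with $n$ leaves can be distinguished?
\item Can Internal Merge be computed from the encoding?
\end{enumerate}
\end{question}

These are answered, in order, in \S\ref{freeSec}--\S\ref{IMsec}.

\section{Syntactic objects and prime factorization}\label{freeSec}

\subsection{The free semiring}

Distributivity allows a common factor to be taken out of a sum. We build a semiring in
which what remains is always a new prime.

\begin{definition}
Let $\mathcal P_0=\SO_0$. Let $\mathcal P_{k+1}$ consist of $\SO_0$ and one symbol
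$[A,B]=[B,A]$ for each pair of coprime elements $A,B$ of the free commutative monoid on
$\mathcal P_k$. The pair $A=B=1$ is allowed. Let $\cN$ be the free commutative monoid on
the increasing union of the $\mathcal P_k$. We call the elements of this union
\emph{primes}, and the symbols $[A,B]$ \emph{bracket primes}. Define
\[
A\boxplus B=G\cdot[A/G,\,B/G],\qquad G=\gcd(A,B).
\]
We write $\mathbf2=[1,1]$ and $\mathbf3=[\mathbf2,1]$.
\end{definition}

\begin{proposition}\label{free}
The structure $(\cN,\boxplus,\cdot)$ is the free semiring on $\SO_0$. The ways of
writing $W\in\cN$ as an unordered sum $A\boxplus B$ are in bijection with the distinct
bracket primes dividing $W$.
\end{proposition}

\begin{proof}
Distributivity follows from $\gcd(CA,CB)=C\gcd(A,B)$. Given a map $\ev$ from $\SO_0$ to
a semiring, extend it multiplicatively, by recursion on $k$, with
$\ev[A,B]=\ev A+\ev B$. This is forced, since $[A,B]=A\boxplus B$. The extension is
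additive, because
\[
\ev(A\boxplus B)=\ev(G)\,\bigl(\ev(A/G)+\ev(B/G)\bigr)=\ev A+\ev B .
\]
The bijection sends $\{A,B\}$ to $[A/G,B/G]$. Its inverse sends a prime $[A,B]$
dividing $W$ to $\{GA,GB\}$, where $G=W/[A,B]$.
\end{proof}

Consider the homomorphism from $\cN$ to the nonzero polynomials with nonnegative
integer coefficients that sends every lexical item to $z$. The \emph{size} $|W|$ is the
value of the image of $W$ at $z=1$. Bracket primes have size at least $2$. We say that
$W$ has \emph{degree} $k$ if its image is $|W|z^k$, and write $\cN_k$ for the set of such
elements. Elements of $\cN_0$ are called \emph{numerals}. Summands of an element of
$\cN_k$ lie in $\cN_k$, and its factors have degrees adding up to $k$. Hence every
element of $\cN_1$ is uniquely a numeral times a prime of degree one.

\begin{definition}
Let $\nu:\SO\to(\cN,\boxplus)$ be the magma homomorphism that fixes $\SO_0$. Write
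$T\equiv T'$ if $\nu(T)=\nu(T')$.
\end{definition}

The size of $\nu(T)$ is the number of leaves of $T$. Moreover $\nu(\SO)=\cN_1$, by
induction on size: an element of $\cN_1$ that is not a lexical item has a bracket prime
factor, so it is a sum of two smaller elements of $\cN_1$.

\begin{corollary}\label{forced}
If $T\equiv T'$, then $\varphi(T)=\varphi(T')$ for every lexicon, every information
measure and every $\beta$.
\end{corollary}

\begin{proof}
By Proposition~\ref{free}, the encoding factors through $\nu$.
\end{proof}

We call an encoding \emph{optimal} if, conversely, $\varphi(T)=\varphi(T')$ implies
$T\equiv T'$.

\begin{example}\label{exswap}
Both $\fM(\fM(a,a),\fM(b,b))$ and $\fM(\fM(a,b),\fM(a,b))$, for $a\neq b$, have
factorization $\mathbf2\,[a,b]$. More generally, let $U$ be an unlabelled tree, and let
$\langle U\rangle$ be the numeral obtained by evaluating it with $1$ at the leaves. Let
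$U[T]$ be the result of inserting $T$ at every leaf of $U$. Then
$\nu(U[T])=\langle U\rangle\nu(T)$, so $U[U'[a]]\equiv U'[U[a]]$. Taking $U$ and $U'$
with two and three leaves shows that no encoding is injective, even when $N=1$.
\end{example}

\subsection{The forced identifications}

\begin{lemma}\label{selfmerge}
If $T$ is without self-Merge, then $\nu(T)$ is prime, and $T'\equiv T$ implies $T'=T$.
\end{lemma}

\begin{proof}
This is clear for a leaf. Let $T=\fM(T_1,T_2)$ with $T_1\neq T_2$. By induction
$\nu(T_1)$ and $\nu(T_2)$ are distinct primes, so $\nu(T)=[\nu(T_1),\nu(T_2)]$. This
prime is a sum in only one way. Hence $T'\equiv T$ forces $T'=\fM(T_1',T_2')$ with
$T_i'\equiv T_i$, and then $T_i'=T_i$.
\end{proof}

\begin{proposition}\label{nobasis}
Let $N\geq2$. No finite set of identities in $\fM$ alone, each valid for the addition
of every semiring, generates the relation $\equiv$.
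\end{proposition}

\begin{proof}
Let $m\geq2$ exceed the number of leaves on either side of each given identity. Let
$C_j$ be the unlabelled comb with $j$ leaves. For $j\geq2$ the numeral
$\langle C_j\rangle=[\langle C_{j-1}\rangle,1]$ is prime. For $a\neq b$, the distinct
objects $T=\fM(C_m[a],C_m[b])$ and $C_m[\fM(a,b)]$ both have factorization
$\langle C_m\rangle[a,b]$. We show that no identity in the set can change $T$.

Let $R$ be one side of an identity whose two sides are different trees, and work in the
free semiring on its variables. Some $\nu(R_v)$ has two distinct bracket prime factors.
Otherwise Proposition~\ref{free} would recover $R$ from $\nu(R)$ recursively. One of
these two factors is a numeral $Q$, and $|Q|<m$.

A substitution of syntactic objects for the variables induces a semiring homomorphism.
It fixes numerals, and sends each bracket prime to a sum, hence to a multiple of a
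bracket prime. So the factorization of any instance of $R_v$ is divisible by $Q$ times a
bracket prime. The subtrees of $T$ have factorizations $\langle C_j\rangle a$,
$\langle C_j\rangle b$ and $\langle C_m\rangle[a,b]$, and none has such a divisor. Thus
no instance of $R$ occurs in $T$.
\end{proof}

\section{Optimal encodings and the R\'enyi entropy}\label{RenyiSec}

\subsection{Orders below one}

Write $\Upsilon_\alpha$ for the successor function of $\Ry_\alpha$ at $\beta=1$.

\begin{lemma}\label{formula}
For $0<\alpha<1$ and $\delta\in\R$, the minimum defining $\Upsilon_\alpha(\delta)$ is
attained at a unique $p\in(0,1)$, which is real analytic in $(\alpha,\delta)$. The
addition is strictly increasing in each variable. Put $t=p/(1-p)$, $u=t^\alpha$ and
$d=(1-\alpha)\delta/\alpha$. Then
\begin{gather}
d\,t(1+u)=(1+t)(u-t), \label{crit}\\
u=R_d(t):=\frac{t(t+1+d)}{1+(1-d)t},\qquad 1+u=\frac{(1+t)^2}{1+(1-d)t}, \label{Rd}\\
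\Upsilon_\alpha(\delta)=\frac{\delta t}{1+t}
 +\frac{\alpha\log(1+t)-\log(1+u)}{1-\alpha}. \label{Ups}
\end{gather}
\end{lemma}

\begin{proof}
The positive function $p^\alpha+(1-p)^\alpha$ has negative second derivative on
$(0,1)$, and so does $\Ry_\alpha$. The derivative
\[
\Ry_\alpha'(p)=\frac{\alpha}{1-\alpha}\,
\frac{p^{\alpha-1}-(1-p)^{\alpha-1}}{p^\alpha+(1-p)^\alpha}
=\frac{\alpha}{1-\alpha}\,\frac{(1+t)(u-t)}{t(1+u)}
\]
decreases from $+\infty$ to $-\infty$. The minimizer is therefore the unique solution of
$\Ry_\alpha'(p)=\delta$, which is \eqref{crit}. It is analytic by the implicit function
theorem, and the partial derivatives of $\oplus$ are $p$ and $1-p$. Rearranging
\eqref{crit} gives $(1+u)(1+(1-d)t)=(1+t)^2$, which yields \eqref{Rd} with a nonzero
denominator. Formula \eqref{Ups} follows from
$p^\alpha+(1-p)^\alpha=(1+u)(1+t)^{-\alpha}$.
\end{proof}

\subsection{Independence of the primes}

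Since $\odot$ is ordinary addition, we must show that the values of the primes are
linearly independent over $\Q$. Perturbing the lexicon cannot achieve this, because the
values of the numerals do not depend on it. We let the order $\alpha$ vary instead. The
same proof gives a conditional result for explicit orders, so we treat two settings
together.
\begin{itemize}
\item[(F)] A \emph{quantity} is a real analytic function on $(0,1)$, and $\alpha$ is the
identity function. We put $\Lambda_0=\R$ and $K_0=\R(\alpha)$, and work in the field of
fractions of the ring of quantities.
\item[(S)] A \emph{quantity} is a real number, and $\alpha\in(0,1)$ is algebraic of
degree at least $3$. The space $\Lambda_0$ is the $\Q$-span of the logarithms of the
prime numbers, and $K_0=\Q(\alpha,\Lambda_0)$. Here we \emph{assume} Schanuel's
conjecture: $\trdeg_\Q\Q(y_1,\dots,y_r,e^{y_1},\dots,e^{y_r})\geq r$ whenever
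$y_1,\dots,y_r$ are linearly independent over $\Q$.
\end{itemize}
Setting (S) is used only for Corollary~\ref{explicit}. In both settings the quantities
form a semiring under $\odot$ and the addition of $\Ry_\alpha$ at $\beta=1$, by
Lemma~\ref{formula}.

\begin{proposition}\label{key}
In either setting, let $\delta_1,\dots,\delta_m$ be quantities and let
$f_i=\Upsilon_\alpha(\delta_i)$. Suppose that, for every $i$,
\[
\delta_i\in\Lambda_0+\sum_{j<i}\Q f_j,\qquad \delta_i\neq0,\qquad
\delta_i\neq\pm\delta_j\quad(j<i).
\]
Then $f_1,\dots,f_m$ are algebraically independent over $K_0$.
\end{proposition}

The proof is given in Appendix~\ref{App}.

\begin{proposition}\label{inj}
In either setting, let $x_a\in\Lambda_0$, for $a\in\SO_0$, be linearly independent over
$\Q$ together with $\log2$. Then the semiring homomorphism $\ev$ from $\cN$ to the
quantities, with $\ev a=x_a$, is injective.
\end{proposition}

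\begin{proof}
We have $\ev\mathbf2=-\log2$. Any finite set of bracket primes other than $\mathbf2$ is
contained in a list of distinct bracket primes $P_i=[A_i,B_i]\neq\mathbf2$ in which every
prime factor of $A_iB_i$ is a lexical item, $\mathbf2$, or an earlier $P_j$. Put
$\delta_i=\ev A_i-\ev B_i$ and $f_i=\Upsilon_\alpha(\delta_i)$. Then
\[
\ev P_i=\ev B_i+f_i ,
\]
so by induction $\ev A_i$ and $\ev B_i$ lie in $\Lambda_0+\sum_{j<i}\Q f_j$.

We show by induction on $k$ that the values of the lexical items, of $\mathbf2$, and of
$P_1,\dots,P_k$ are linearly independent over $\Q$. For $k=0$ this is the hypothesis.
If it holds for $k$, then $\ev$ is injective on the free abelian group generated by
these primes. The $A_i/B_i$ with $i\leq k+1$ are fractions in lowest terms in this
group. None equals $1$, since $P_i\neq\mathbf2$. No two are equal or inverse, since the
unordered pairs $\{A_i,B_i\}$ differ. Hence $\delta_1,\dots,\delta_{k+1}$ satisfy the
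hypotheses of Proposition~\ref{key}. It follows that $\ev P_{k+1}$ is transcendental
over $K_0(f_1,\dots,f_k)$, a field that contains all the earlier values.
\end{proof}

\subsection{The embedding theorem}

\begin{theorem}\label{main}
Fix $\beta>0$ and a lexicon $\varphi$. Suppose that, at some point $\xi\in X$, the $N$
numbers $\beta\varphi(a)(\xi)$ and $\log2$ are linearly independent over $\Q$. Then for
all but countably many $\alpha\in(0,1)$ the encoding with $S=\Ry_\alpha$ satisfies
\[
\varphi(T)=\varphi(T')\iff\varphi(T)(\xi)=\varphi(T')(\xi)\iff T\equiv T'
\]
for all $T,T'\in\SO$. In particular it is optimal, and an object without self-Merge
shares its image with no other object.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{inj} in setting (F), with $x_a=\beta\varphi(a)(\xi)$. For
$W\neq W'$ in $\cN$, the difference $\ev W-\ev W'$ is a nonzero analytic function of
$\alpha$, so it has at most countably many zeros. Discard these zeros for each of the
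countably many pairs. At any remaining order, the numbers $(\ev W)(\alpha)$ are
distinct, and $\beta\varphi(T)(\xi)=(\ev\nu(T))(\alpha)$. Corollary~\ref{forced} and
Lemma~\ref{selfmerge} give the rest.
\end{proof}

The hypothesis holds for every $\beta$ if $X$ is a nondegenerate interval and the
$\varphi(a)$ are real analytic and linearly independent together with the constant $1$.
Indeed, each rational relation then holds at only countably many points. Sinusoidal
waves with distinct positive frequencies and arbitrary nonzero amplitudes are an
example.

Call an order $\alpha>0$ \emph{free} if every identity in $\oplus$, $\odot$ and the unit
$0$ that holds on $\R$ for $S=\Ry_\alpha$ follows from the semiring axioms. This does not
depend on $\beta$.

\begin{theorem}\label{orders}
The set of free orders is $(0,1)\smallsetminus E$, where $E$ is countable and dense in
$(0,1)$. If $\alpha$ is not free, then no encoding with $S=\Ry_\alpha$ is optimal. If
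$\alpha$ is free and $\beta$ is fixed, then the encoding is optimal whenever the vector
$(\varphi(a)(\xi))_a$, at some point $\xi$, lies outside a certain meagre null subset of
$\R^N$.
\end{theorem}

\begin{proof}
Take $\beta=1$. For each $N$, the proof of Theorem~\ref{main} embeds the free semiring
on $N$ generators in $(\R,\oplus,\odot)$, for all but countably many $\alpha\in(0,1)$.
Hence only countably many orders in $(0,1)$ fail to be free.

In each of the following three cases we give distinct numerals $Q,Q'$ with the same
value. Then $\alpha$ is not free, and every encoding identifies the objects with
factorizations $Qa$ and $Q'a$.
\begin{itemize}
\item For $\alpha=1$ the addition is associative. Take $\mathbf2\cdot\mathbf2$ and
$[\mathbf3,1]$.
\item For $\alpha>1$ put $\kappa=2\alpha/(\alpha-1)$. For $p\leq1/2$ we have
$\Ry_\alpha(p)\leq-\frac{\alpha}{\alpha-1}\log(1-p)\leq\kappa p$, and for $p\geq1/2$ we
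have $\Ry_\alpha(p)\leq\log2\leq\kappa p$. So $\Upsilon_\alpha$ vanishes on
$[\kappa,\infty)$. Take $\mathbf2^k$ and $[\mathbf2^k,1]$, with $k\log2\geq\kappa$.
\item On $(0,1)$ the function $\ev\mathbf3/\ev\mathbf2$ is positive and analytic. It is
nonconstant by Proposition~\ref{key} with $\delta_1=-\log2$. So it takes a rational
value $m/n$ somewhere in every subinterval. At such a point take $\mathbf3^n$ and
$\mathbf2^m$.
\end{itemize}
This proves the first assertion.

Next, let $\alpha\in(0,1)$ be any order that is not free. Then there are distinct
elements $W,W'$ of a free semiring on variables $y_1,\dots,y_\ell$ that take equal values
at all real inputs. Choose distinct prime numerals $Q_1,\dots,Q_\ell$ that do not occur,
at any depth of brackets, in $W$ or $W'$. We may choose them so that none occurs inside
another, by taking them all of one large size; this is possible because the numbers of
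prime numerals of given size are unbounded (see the proof of Theorem~\ref{growth}).
Take the $Q_i$ also larger than all numerals occurring in $W$ or $W'$. Replacing each
$y_i$ by $Q_i$ sends the primes occurring in $W$ and $W'$ to distinct primes. This
follows by induction on the stage of their construction: distinctness at earlier stages
preserves coprimality, so brackets go to brackets, and a bracket containing a variable
becomes a numeral larger than every $Q_i$. So $W$ and $W'$ become distinct numerals with
the same value, and no encoding is optimal.

Finally, let $\alpha$ be free. For $W\neq W'$ in $\cN$, the difference of their values is
a nonzero real analytic function of $(x_a)\in\R^N$. Its zero set is closed, null and
nowhere dense. Take the union over all pairs.
\end{proof}

An arbitrarily small perturbation of the entropy used in \cite{MB} is already optimal.

\begin{corollary}\label{repair}
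Let $\varphi$ and $\beta$ be as in Theorem~\ref{main}, and let $\alpha\in(0,1)$ satisfy
its conclusion. Then the encoding with
$S=(1-\epsilon)\Ry_2+\epsilon\Ry_\alpha$ is optimal for all but countably many
$\epsilon\in(0,1)$.
\end{corollary}

\begin{proof}
With $w=2p-1$ we have $\Ry_2'(p)=-4w/(1+w^2)$, which is bounded and decreasing on
$[0,1]$. As in Lemma~\ref{formula}, the addition is therefore analytic in its arguments
and in $\epsilon\in(0,1)$. It is also continuous at $\epsilon=1$. For $T\not\equiv T'$
the difference $\varphi(T)(\xi)-\varphi(T')(\xi)$ is nonzero at $\epsilon=1$, so it has at
most countably many zeros in $(0,1)$.
\end{proof}

\begin{corollary}\label{explicit}
Assuming Schanuel's conjecture, every algebraic $\alpha\in(0,1)$ of degree at least $3$,
such as $2^{-1/3}$, is free.
\end{corollary}

\begin{proof}
Apply Proposition~\ref{inj} in setting (S), for every $N$, taking for the $x_a$ the
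logarithms of distinct odd prime numbers.
\end{proof}

\begin{remark}
For $\alpha=2$, faithfulness also fails on trees with distinct leaves. Let $N\geq10$ and
let $\beta\|\varphi(a)\|_\infty<0.03$ for all $a$. Let $T$ be a balanced tree on eight
distinct items, and let $a,b$ be two further items. Then $\varphi(a)$ and $\varphi(b)$
exceed $\varphi(T)$ by at least $(3\log2-0.06)/\beta>2/\beta$. Such inputs are ignored by
the addition, as shown in \cite[Appendix A]{MB}. So $\fM(\fM(T,a),b)$ and
$\fM(\fM(T,b),a)$ both have image $\varphi(T)$. This happens on an open set of lexicons.
Hence, at fixed $\beta$, the density statement of \cite[\S4.3]{MB} needs a further
hypothesis.
\end{remark}

\section{Counting distinguishable objects}\label{countSec}

\subsection{The optimal count}

Let $b_n$ be the number of syntactic objects with $n$ leaves. Let $a_n$ be the number of
elements of $\cN_1$ of size $n$, which is the number of images of these objects under an
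optimal encoding. Let $c_n$ and $\pi_n$ count the numerals and the prime numerals of size
$n$. For a sequence $x$, put
\[
\Pair_n(x)=\frac12\Bigl(\sum_{i=1}^{n-1}x_ix_{n-i}+x_{n/2}\Bigr),
\]
with $x_{n/2}=0$ for odd $n$. This counts unordered pairs of total size $n$.

\begin{proposition}\label{rec}
The sequences are determined by the formal Euler product
$\sum_n c_nn^{-s}=\prod_{d\geq2}(1-d^{-s})^{-\pi_d}$ and the relations
\[
\sum_{d\mid n,\ d\geq2}\pi_dc_{n/d}=\Pair_n(c),\qquad
a_n=Nc_n+\Pair_n(a)-\sum_{d\mid n,\ d\geq2}\pi_da_{n/d}.
\]
\end{proposition}

\begin{proof}
The Euler product expresses unique factorization. By Proposition~\ref{free},
$\Pair_n(c)$ and $\Pair_n(a)$ count the elements of size $n$ in $\cN_0$ and $\cN_1$ with a
marked bracket prime factor. In $\cN_1$ the marked prime is a numeral in
$\sum\pi_da_{n/d}$ cases, and has degree one in $a_n-Nc_n$ cases. The three formulas give
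$\pi_n$, then $c_n$, then $a_n$ from the earlier terms.
\end{proof}

The first values are as follows.
\[
\begin{array}{ll|rrrrrrrr}
 & n&1&2&3&4&5&6&7&8\\ \hline
N=1& b_n&1&1&1&2&3&6&11&23\\
   & a_n&1&1&1&2&3&5&10&20\\ \hline
N=2& b_n&2&3&6&18&54&183&636&2316\\
   & a_n&2&3&6&17&52&169&596&2148
\end{array}
\]

\begin{theorem}\label{growth}
For each $N\geq1$ there are constants $0<\rho<r<1$ and $C,C'>0$ with
\[
a_n\sim C\,r^{-n}n^{-3/2},\qquad b_n\sim C'\rho^{-n}n^{-3/2}.
\]
As $N\to\infty$, we have $r/\rho=1+1/(16N^2)+O(N^{-3})$.
\end{theorem}

\begin{proof}
Let $r$ and $\rho$ be the radii of convergence of $\mathsf A=\sum a_nz^n$ and
$\mathsf B=\sum b_nz^n$. Since $a_n\leq b_n\leq(4N)^n$, we have $0<\rho\leq r$. A prime
numeral $P$ of size at least $3$ gives the primes $[P,1]$ and $[P,\mathbf2]$. So
$\pi_n\geq\pi_{n-1}+\pi_{n-2}$ for $n\geq5$, with $\pi_3=\pi_4=1$. As $a_n\geq\pi_n$, it
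follows that $r<1$.

Let $\omega(W)$ be the number of distinct bracket primes dividing $W$. For $n\geq2$, let
$e_n$ be the sum of $\omega(W)-1$ over $W\in\cN_1$ of size $n$, and put
$\mathsf E=\sum e_nz^n$. Then $a_n=\Pair_n(a)-e_n$, that is,
\begin{equation}\label{quad}
(1-\mathsf A)^2=1-2\mathsf H,\qquad
\mathsf H(z)=Nz+\tfrac12\mathsf A(z^2)-\mathsf E(z).
\end{equation}
If $\omega(W)\geq2$, then $W$ has at least $\omega(W)-1$ distinct prime numeral factors,
each with cofactor of size at least $2$. Hence
\begin{equation}\label{ebound}
0\leq e_n\leq\sum_{d\mid n,\ 2\leq d\leq n/2}\pi_da_{n/d}.
\end{equation}
Here $\pi_d\leq a_d$ and $d+n/d\leq n/2+2$. So $\mathsf H$ is analytic in $|z|<\sqrt r$,
a disc of radius greater than $r$.

By \eqref{quad}, $\mathsf A(r)$ is finite. Pringsheim's theorem makes $r$ a singular point
of $\mathsf A$, which forces $\mathsf A(r)=1$. Since $a_1,a_2>0$, we have $|\mathsf A|<1$
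at every other point of $|z|\leq r$. So $r$ is the only zero of $1-2\mathsf H$ in that
disc. Its order is at most two, because $1-\mathsf A(z)\geq N(r-z)$ on $[0,r]$. Order two
would make $\mathsf A$ analytic at $r$, so the zero is simple. Singularity analysis
\cite[Ch.~VI]{FS} of $\mathsf A=1-\sqrt{1-2\mathsf H}$ gives the asymptotics of $a_n$.

The same argument applies to $\mathsf B$, with $\mathsf H_0(z)=Nz+\frac12\mathsf B(z^2)$
in place of $\mathsf H$. Since $a_6<b_6$, we have
$\mathsf A(\rho)<\mathsf B(\rho)=1$, so $\rho<r$.

For large $N$, note that $Nr\leq\mathsf A(r)=1$. Uniformly for $0\leq z\leq1/N$, the bounds
$b_n\leq(4N)^n$, $\pi_d\leq4^d$ and \eqref{ebound} give
\[
\mathsf B(z^2)=O(N^{-1}),\qquad \mathsf H_0'(z)=N+O(1),\qquad
\mathsf H_0(z)-\mathsf H(z)=\binom N2z^4+O(N^{-3}).
\]
For the last estimate we use $a_n=b_n$ for $n\leq3$, $e_2=e_3=e_5=0$, and
$e_4=\binom N2$, which counts the elements $\mathbf2[a,b]$. From
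$\mathsf H(r)=\mathsf H_0(\rho)=1/2$, both $r$ and $\rho$ equal $(1+O(N^{-1}))/(2N)$.
Therefore
\[
(N+O(1))(r-\rho)=\mathsf H_0(r)-\mathsf H(r)=\frac1{32N^2}+O(N^{-3}),
\]
which gives the stated ratio.
\end{proof}

Thus the unavoidable loss is exponential in $n$, but its rate is very small for a large
lexicon.

\subsection{The cost of any further identification}

\begin{theorem}\label{gap}
If an encoding is not optimal, then the objects with $n$ leaves have $O(\theta^na_n)$
distinct images, for some $\theta<1$. This applies to every encoding with
$S=\Ry_\alpha$ and $\alpha$ not free, in particular to $\alpha=2$.
\end{theorem}

\begin{proof}
Fix an injective evaluation of $\cN$ in a R\'enyi semiring of order below one, as in the
proof of Theorem~\ref{main}. Order $\cN_1$ first by size and then by this value. This is
a well-order, and $\boxplus$ is strictly increasing in each variable, by
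Lemma~\ref{formula}.

Call $W\in\cN_1$ \emph{minimal} if it is the least element with its image under the given
encoding. Both summands of a minimal element are minimal. So the number $m_n$ of minimal
elements of size $n$ satisfies $m_n\leq\Pair_n(m)$ for $n\geq2$. Put
$\mathsf M=\sum m_nz^n$. Some element is not minimal, so $y:=1-\mathsf M(r)>0$.

Write $\mathsf M=\mathsf M_L+\mathsf Z$, where $\mathsf M_L$ is the part of degree at most
$L$. Let $\mathsf G_L$ be the part of degree greater than $L$ of
$\frac12(\mathsf M_L(z)^2+\mathsf A(z^2))$. Coefficient by coefficient,
\begin{equation}\label{tail}
\mathsf Z\leq\mathsf G_L+\mathsf M_L\mathsf Z+\tfrac12\mathsf Z^2 .
\end{equation}
The series $\mathsf G_L$ converges for $|z|<\sqrt r$. Also $\mathsf G_L(r)\to0$ as
$L\to\infty$, since it is bounded by a tail of the convergent series
$\frac12(\mathsf A(r)^2+\mathsf A(r^2))$. Fix $L$ with $\mathsf G_L(r)<y^2/2$. As
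$\mathsf M_L(r)\leq1-y$, continuity gives $r'\in(r,\sqrt r)$ with
\[
\mathsf G_L(r')+\mathsf M_L(r')\,y+\tfrac12y^2\leq y .
\]
None of these series has a constant term. So \eqref{tail} shows, by induction, that
every partial sum of $\mathsf Z(r')$ is at most $y$. Hence $m_1+\dots+m_n=O(r'^{-n})$.
This sum bounds the number of images, and any $\theta\in(r/r',1)$ works.
\end{proof}

\section{Internal Merge}\label{IMsec}

For a non-root vertex $v$ of $T$, let $T/T_v$ be the tree obtained by deleting $T_v$ and
contracting the vertex left with one child. This is the deletion quotient of \cite{MCB}.
The results of Internal Merge form the set
\[
\IM(T)=\{\fM(T_v,T/T_v): v\text{ a non-root vertex of }T\}.
\]
If $\oplus$ is associative, all of them have image $\varphi(T)$. For concave $S$ this
happens exactly for the multiples of the Shannon entropy
\cite[Theorems 3.1 and 4.2]{MT}. For the rest of this section we assume that $\oplus$ is
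not associative. In particular $h>0$.

\subsection{Movement in balanced trees}

For an unlabelled tree $U$, let $\gamma(U)$ be its value with $0$ at every leaf. Then
$\gamma(U[U'])=\gamma(U)+\gamma(U')$. Let $B_k$ be the balanced tree of depth $k$, so that
$\gamma(B_k)=-kh$. For $k\geq1$, let $B_k^-$ be $B_k$ with one leaf deleted, and put
\[
g_k=\gamma(B_k^-)-\gamma(B_k),\qquad
j_k=\gamma(\fM(B_0,B_k^-))-\gamma(B_k)=g_k+\Upsilon(kh-g_k).
\]
Let $D=\{0\}\cup\{j_k:k\geq1\}$.

\begin{lemma}\label{jump}
We have $g_k\to0$, and the set $D$ is compact. There are an unlabelled tree $U$ and a tree
$U'\in\IM(U)$ with $\gamma(U')-\gamma(U)\notin D$.
\end{lemma}

\begin{proof}
We have $g_1=h$ and $g_{k+1}=\Upsilon(g_k)+h$. The function $\Upsilon$ is concave and
nondecreasing, with limit $0>\Upsilon(0)$, so $\Upsilon(x)>\Upsilon(0)=-h$ for $x>0$. With
Lemma~\ref{basic} this gives $0<g_{k+1}\leq g_k/2$. Hence $g_k\to0$ and $j_k\to0$, so $D$
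is compact.

The values of $\gamma$ form an additive monoid. Their differences form a group
containing all the $g_k$, hence a dense subgroup of $\R$. Any two differences $x-x'$ and
$y-y'$ can be written over a common term, as $(x+y')-(x'+y')$ and $(y+x')-(x'+y')$. So
the triples $(\gamma(U_1),\gamma(U_2),\gamma(U_3))$ are dense in $\R^3$ modulo
simultaneous translation.

The associator $x\oplus(y\oplus z)-(x\oplus y)\oplus z$ is continuous and translation
invariant. It vanishes at the origin but not identically, so its range contains an
interval. As $D$ is closed and countable, the associator takes a value outside $D$ at one
of the above triples. Take $U=\fM(\fM(U_1,U_2),U_3)$ and $U'=\fM(U_1,\fM(U_2,U_3))$.
\end{proof}

\subsection{Movement is not a function of the signal}

\begin{theorem}\label{IMthm}
Let $S$ be any information measure and $\beta>0$, with $\oplus$ not associative. There is
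$\epsilon>0$, depending only on $S$ and $\beta$, such that for every lexicon the condition
\begin{equation}\label{sep}
\text{some }T''\in\IM(T)\text{ satisfies }\|\varphi(T'')-\varphi(R)\|_\infty\geq\epsilon
\text{ for all }R\in\IM(T')
\end{equation}
can be met in each of the following ways.
\begin{enumerate}
\item It holds for some pair with $T\equiv T'$.
\item If $N\geq2$, then for every $\eta>0$ it holds for some $T,T'$ without self-Merge,
with the same multiset of leaves and $\|\varphi(T)-\varphi(T')\|_\infty\leq\eta$.
\end{enumerate}
Consequently the set $\varphi(\IM(T))$ is not a function of $\varphi(T)$ on $\SO$. If
$N\geq2$, it is not a uniformly continuous function of $\varphi(T)$, for the Hausdorff
distance, on the objects without self-Merge.
\end{theorem}

\begin{proof}
Take $U,U'$ from Lemma~\ref{jump}, put $j=\gamma(U')-\gamma(U)$, and let $3\epsilon$ be the
distance from $j$ to $D$. Choose $k\geq1$ with $g_k\leq\epsilon$ and
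$\Upsilon(kh)\geq-\epsilon$. Let $m$ be the number of leaves of $U[B_k]$. We may assume
$0<\eta\leq\epsilon$.

Suppose we have objects $Z_1,\dots,Z_m$ whose images lie within $\eta/2$ of one function
$\psi$. Insert them at the leaves of $U[B_k]$ to obtain $T$, and at the leaves of $B_k[U]$
to obtain $T'$. By Lemma~\ref{basic}, inserting such objects at the leaves of any
unlabelled tree $Y$ gives an image within $\eta/2$ of $\psi+\gamma(Y)$. So $\varphi(T)$ and
$\varphi(T')$ are both within $\eta/2$ of
\[
\psi_0=\psi+\gamma(U)-kh .
\]
The move from $U$ to $U'$ gives $T''\in\IM(T)$ of shape $U'[B_k]$, with image within
$\eta/2$ of $\psi_0+j$.

Now let $R=\fM(T'_v,T'/T'_v)$. If $v$ has depth $i\leq k$, then $R$ has shape
$\fM(B_0,B_i^-)[B_{k-i}[U]]$, and its image is within $\eta/2$ of $\psi_0+j_i$. If $v$ is
deeper, let $C$ be the subtree at depth $k$ that contains it, which has shape $U$.
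Since $x\oplus y\leq y$, deleting a subtree can only increase the image. Therefore
\[
\varphi(T')\leq\varphi(T'/T'_v)\leq\varphi(T'/C),\qquad\varphi(C)\leq\varphi(T'_v).
\]
It follows that
\[
\psi_0+\Upsilon(kh)-\eta/2\leq\varphi(C)\oplus\varphi(T')\leq\varphi(R)
\leq\varphi(T'/C)\leq\psi_0+g_k+\eta/2 .
\]
In both cases $\varphi(R)$ is within $\epsilon+\eta/2$ of $\psi_0+j'$ for some $j'\in D$.
Its distance from $\varphi(T'')$ is thus at least $3\epsilon-\epsilon-\eta\geq\epsilon$,
which proves \eqref{sep}.

For (1), take every $Z_i$ equal to one lexical item. Then $T\equiv T'$ by
Example~\ref{exswap}.

For (2), start from $\fM(a,b)$ with $a\neq b$ and merge in either $a$ or $b$, $n-2$ times.
This gives $2^{n-2}$ objects with $n$ leaves and without self-Merge. Every object $Z$
satisfies
\[
|\varphi(Z)(\xi)-\varphi(Z)(\xi')|\leq\max_{c\in\SO_0}|\varphi(c)(\xi)-\varphi(c)(\xi')| .
\]
Fix $\xi_0\in X$. By the Arzel\`a--Ascoli theorem, the functions
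$\varphi(Z)-\varphi(Z)(\xi_0)$, for $Z\in\SO$, form a totally bounded set. For $Z$ with
$n$ leaves we also have $|\varphi(Z)(\xi_0)|=O(n)$. So the images of our $2^{n-2}$ objects
lie in $O(n)$ sets of diameter at most $\eta/2$. For large $n$, one of these sets contains
the images of $m$ distinct objects $Z_i$. Inserting distinct objects of equal size
creates no self-Merge, because two sister subtrees then have different sets of subtrees
with $n$ leaves.
\end{proof}

\begin{remark}
The objects in (1) have the same leaves and the same image at every temperature. So
observing the dependence on $\beta$, as proposed in \cite[\S7.5]{MB}, does not remove the
obstruction. The action on circuits in \cite[\S6]{MB} is not at issue when a circuit is
taken to retain its tree.
\end{remark}

\section{Conclusions}

The answers to Question~\ref{ques} are as follows.
\begin{itemize}
\item Two syntactic objects are identified by every thermodynamic encoding exactly when
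they have the same prime factorization. For distinct objects, this requires self-Merge
in both.
\item For lexicons satisfying the independence condition of Theorem~\ref{main}, all but
countably many R\'enyi orders in $(0,1)$ separate every other pair. No order
$\alpha\geq1$ does so, for any lexicon.
\item An optimal encoding distinguishes exactly $a_n$ objects with $n$ leaves. Every
other encoding distinguishes exponentially fewer.
\item Internal Merge, with deletion of the deeper copy, is a function of the encoding on
all of $\SO$ only when the addition is associative.
\end{itemize}
The positive results concern exact values and provide no margin against noise. They name
an explicit order only under Schanuel's conjecture, and we do not know whether
$\alpha=1/2$ is free. We have treated the semiring encoding itself, without the
cross-frequency multipliers or the extra data on copies that are also considered in
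\cite{MB}.

\appendix

\section{Algebraic independence of successor values}\label{App}

We prove Proposition~\ref{key}. We use the following case of \cite[Theorem 3]{Ax}.

\begin{theorem}[Ax]
Let $y_1,\dots,y_r$, with $r\geq1$, be real analytic functions on an open interval that
are linearly independent over $\Q$ modulo constants. Then
$\trdeg_\R\R(y_1,\dots,y_r,e^{y_1},\dots,e^{y_r})\geq r+1$.
\end{theorem}

\begin{lemma}\label{base}
In both settings, $\Lambda_0\subset K_0$ and the following hold.
\begin{enumerate}
\item For $y\in\Lambda_0$, some positive integer power of $e^y$ lies in $K_0$.
\item If the quantities $y_1,\dots,y_r$ are linearly independent over $\Q$ modulo
$\Lambda_0$, then $\trdeg_{K_0}K_0(y_1,\dots,y_r,e^{y_1},\dots,e^{y_r})\geq r$.
\item The elements $1,\alpha,\alpha^2$ are linearly independent over $\Q$. Moreover
$\Lambda_0\cap\alpha\Lambda_0=0$ and $\alpha/(1-\alpha)\notin\Lambda_0$.
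\end{enumerate}
\end{lemma}

\begin{proof}
In setting (F), part (2) follows from Ax's theorem, since $\trdeg_\R K_0=1$, and the other
parts are clear. In setting (S), part (1) is clear. For (2), apply Schanuel's conjecture
to the $y_i$ together with any finite set of logarithms of prime numbers. The conjecture
also makes these logarithms algebraically independent, which gives (3).
\end{proof}

Let $d\notin\{0,1,-1\}$ lie in a field of characteristic zero. Away from $0$ and $\infty$,
the rational function $R_d$ of \eqref{Rd} has one zero and one pole, namely
\[
z_d=-(1+d),\qquad p_d=-\frac1{1-d},\qquad\text{with}\quad\frac{z_d}{p_d}=1-d^2 .
\]
The four points $0,-1,z_d,p_d$ are distinct.

\begin{lemma}\label{curves}
Let $K$ be a field of characteristic zero, let $d,d'\in K\smallsetminus\{0,\pm1\}$, and let
$t,t'$ be elements of an extension field, each transcendental over $K$.
\begin{enumerate}
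\item The elements $t$, $R_d(t)$, $1+t$, $1+R_d(t)$ are multiplicatively independent
modulo $K^\times$.
\item If $t^n/t'^{\,\ell}$ and $R_d(t)^n/R_{d'}(t')^\ell$ lie in $K^\times$, for integers
$n\geq1$ and $\ell\neq0$, then $d=\pm d'$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) By \eqref{Rd}, the product with exponents $k_1,k_2,k_3,k_4$ has orders $k_2$,
$-k_2-k_4$, $k_3+2k_4$ and $k_1+k_2$ at $z_d$, $p_d$, $-1$ and $0$. These all vanish only
if every $k_i=0$.

(2) We may replace $K$ by its algebraic closure. Choose $\tau$ with $\tau^n=t'$. Then
$t=c\tau^\ell$ for some $c\in K^\times$. The rational functions $R_d(c\tau^\ell)^n$ and
$R_{d'}(\tau^n)^\ell$ of $\tau$ are proportional. The first has $|\ell|$ distinct zeros in
$K^\times$ and the second has $n$, so $\ell=\pm n$. If $\ell=n$, then $t=ct'$, and
comparing zeros and poles gives $z_d=cz_{d'}$ and $p_d=cp_{d'}$. If $\ell=-n$, then
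$t=c/t'$, and we get $z_d=c/p_{d'}$ and $p_d=c/z_{d'}$. In both cases
$z_d/p_d=z_{d'}/p_{d'}$, so $d^2=d'^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{key}]
Let $d_i,t_i,u_i$ be the quantities attached to $\delta_i$ by Lemma~\ref{formula}, and put
\[
s_i=\log t_i,\qquad v_i=\log(1+t_i),\qquad w_i=\log(1+u_i),
\]
so that $u_i=e^{\alpha s_i}$. Define
\[
K_k=K_0(t_i,s_i,v_i,w_i: i\leq k),\qquad
\Lambda_k=\Lambda_0+\sum_{i\leq k}(\Q s_i+\Q\,\alpha s_i+\Q v_i+\Q w_i)\subset K_k .
\]
By induction, \eqref{Rd} and \eqref{Ups} give
\begin{equation}\label{tri}
d_i\in K_{i-1},\qquad u_i\in K_{i-1}(t_i),\qquad
f_i\in-\frac{w_i}{1-\alpha}+K_{i-1}(t_i,v_i).
\end{equation}
We prove by induction on $k$ that the $4k$ generators of $K_k$ are algebraically
independent over $K_0$. By \eqref{tri}, this implies that
\begin{equation}\label{ftrans}
f_i\text{ is transcendental over }K_{i-1}(t_i)\qquad(i\leq k),
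\end{equation}
and for $k=m$ the proposition follows. Assume the claim for some $k<m$. We drop the index
$k+1$ from $\delta,d,t,u,s,v,w$, and write
\[
\delta=\lambda+\sum_{i\leq k}c_if_i,\qquad\lambda\in\Lambda_0,\quad c_i\in\Q .
\]

\emph{Step 1: consequences of the inductive hypothesis.}
The $4k$ quantities $s_i,\alpha s_i,v_i,w_i$ are linearly independent over $\Q$ modulo
$\Lambda_0$. They and their exponentials lie in $K_k$, which has transcendence degree $4k$
over $K_0$. Apply Lemma~\ref{base}(2) to them together with further quantities. This
gives
\begin{equation}\label{rel}
\trdeg_{K_k}K_k(y_1,\dots,y_r,e^{y_1},\dots,e^{y_r})\geq r
\end{equation}
whenever $y_1,\dots,y_r$ are linearly independent over $\Q$ modulo $\Lambda_k$.

Next, $d\notin\{0,\pm1\}$. We have $d\neq0$ by hypothesis. If $d=\pm1$, then
$\delta=\pm\alpha/(1-\alpha)\in K_0$. By \eqref{ftrans} all $c_i$ vanish, so
$\delta\in\Lambda_0$, contrary to Lemma~\ref{base}(3). The same argument applies to
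$d_1,\dots,d_k$.

\emph{Step 2: if $t$ is algebraic over $K_k$, then $s\in\sum_{i\leq k}\Q s_i$.}
In this case $u=R_d(t)$ is also algebraic over $K_k$, so $K_k(s,\alpha s,t,u)$ has
transcendence degree at most $1$ over $K_k$. By \eqref{rel}, we have
$(q+q'\alpha)s\in\Lambda_k$ for some rationals $q,q'$, not both zero. Hence $s\in K_k$.
Now \eqref{rel} with $r=1$ shows that both $s$ and $\alpha s$ lie in $\Lambda_k$. Write
\[
s=\mu+\sum_{i\leq k}\bigl((q_i+q_i'\alpha)s_i+r_iv_i+r_i'w_i\bigr),
\]
with $\mu\in\Lambda_0$ and rational $q_i,q_i',r_i,r_i'$. Multiply by $\alpha$ and compare
coefficients of the algebraically independent elements $s_i,v_i,w_i$. We find
\[
\alpha\mu\in\Lambda_0,\qquad q_i\alpha+q_i'\alpha^2\in\Q+\Q\alpha,\qquad
r_i\alpha,\ r_i'\alpha\in\Q .
\]
By Lemma~\ref{base}(3), $\mu=q_i'=r_i=r_i'=0$.

\emph{Step 3: $t$ is transcendental over $K_k$.}
Otherwise $s=\sum q_is_i$ by Step 2. If $s=0$, then $t=u=1$ and $d=0$ by \eqref{crit},
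which is excluded. Let $j$ be the largest index with $q_j\neq0$. Clear denominators and
exponentiate both $s$ and $\alpha s$. This gives integers $n\geq1$ and $\ell\neq0$ with
\begin{equation}\label{mono}
t^n/t_j^{\ell}\in K_{j-1}^\times,\qquad u^n/u_j^{\ell}\in K_{j-1}^\times .
\end{equation}
So $t$ and $u$ are algebraic over $K_{j-1}(t_j)$, and by \eqref{crit} so is $\delta$. If
the largest $i$ with $c_i\neq0$ satisfied $i\geq j$, then \eqref{ftrans} would make
$\delta$ transcendental over $K_{i-1}(t_i)\supseteq K_{j-1}(t_j)$. Therefore $c_i=0$ for
$i\geq j$, and $d\in K_{j-1}$.

The element $t_j$ is transcendental over $K_{j-1}$, and by \eqref{mono} so is $t$.
Lemma~\ref{curves}(2), with $K=K_{j-1}$, now gives $d=\pm d_j$. Thus
$\delta=\pm\delta_j$, contrary to the hypothesis.

\emph{Step 4: conclusion.}
By Step 3 and Lemma~\ref{curves}(1), the elements $t,u,1+t,1+u$ are multiplicatively
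independent modulo $K_k^\times$. By Lemma~\ref{base}(1), the exponential of any element of
$\Lambda_k$ has a positive integer power in $K_k^\times$. Hence $s,\alpha s,v,w$ are
linearly independent over $\Q$ modulo $\Lambda_k$. By \eqref{rel}, they and their
exponentials generate an extension of $K_k$ of transcendence degree at least $4$. This
extension is $K_k(t,s,v,w)$, since $u=R_d(t)$. So $t,s,v,w$ are algebraically independent
over $K_k$, which completes the induction.
\end{proof}

\end{document}
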